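\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\renewcommand{\P}{\mathbf P}
\newcommand{\E}{\mathbf E}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\cI}{\mathcal I}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cE}{\mathcal E}
\newcommand{\cG}{\mathcal G}
\newcommand{\cN}{\mathcal N}

\begin{document}

\title{Extreme-Value Rates of Standardized Gaussian Increments with Arbitrary Variances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Let $X_1,\ldots,X_n$ be independent centered Gaussian variables with arbitrary positive variances, which may depend on $n$. Let $L_n$ be the largest of the sums $X_{i+1}+\ldots+X_j$, each divided by its standard deviation. For equal variances, $L_n$ is known to behave like the maximum of $Hn\log n$ independent standard Gaussian variables, where $H$ is an explicit constant. We prove a Gumbel limit for every choice of the variances, with an explicit number $f_n$ in place of $Hn\log n$. Up to asymptotic equivalence, the possible sequences $f_n$ are exactly those between $n$ and $Hn\log n$. Thus equal variances are asymptotically least favourable. The upper bound is attained if and only if the variances are nearly constant, in an averaged sense, on most blocks of $\log n$ consecutive indices. We also show that, among all grids with a given mean spacing, the equidistant one maximizes the discrete Pickands constant of Brownian motion.
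\end{abstract}

\section{Introduction}

The maximum of $N$ independent standard Gaussian variables converges to the Gumbel law when it is centered and scaled by
$$
a_N=\sqrt{2\log N}-\frac{\log\log N+\log 4\pi}{2\sqrt{2\log N}},\qquad b_N=\frac1{\sqrt{2\log N}}.
$$
Kabluchko~\cite{Kab} used this fact to measure the size of dependent families. Following him, we say that a sequence of random variables $L_n$ has \emph{extreme-value rate} $f_n\to\infty$ if
$$
\lim_{n\to\infty}\P[L_n\le a_{f_n}+b_{f_n}\tau]=\exp(-e^{-\tau})\qquad\text{for all }\tau\in\R.
$$
Let $\Psi$ be the tail function of the standard normal law. An equivalent requirement is that $\P[L_n\le x]-\exp(-f_n\Psi(x))\to0$ uniformly in $x$. In particular, the rate is unique up to asymptotic equivalence.

For each $n$, let $X_1,\ldots,X_n$ be independent centered Gaussian variables with non-random variances $d_1,\ldots,d_n>0$. The variances may depend on $n$. We study
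\begin{equation}\label{eq:L}
L_n=\max_{0\le i<j\le n}\frac{X_{i+1}+\ldots+X_j}{\sqrt{d_{i+1}+\ldots+d_j}}.
\end{equation}
This is the likelihood ratio statistic for detecting an interval of raised mean in Gaussian measurements with known precisions $d_i$. Put
\begin{equation}\label{eq:H}
h(a)=\exp\Big\{-2\sum_{k=1}^\infty\frac1k\Psi\big(\sqrt{ka}/2\big)\Big\},\qquad H=\int_0^\infty h(2/y)^2\,dy.
\end{equation}
The following theorem is due to Siegmund and Venkatraman~\cite{SV} and, independently, to Kabluchko~\cite{Kab}.

\begin{theorem}\label{theo:known}
If $d_1=\ldots=d_n$, then $L_n$ has rate $Hn\log n$.
\end{theorem}

Theorem~\ref{theo:known} was extended to multidimensional arrays in~\cite{Kab11}; see also~\cite{SAC}. Kabluchko and Wang~\cite{KW} treated non-Gaussian summands. In these papers the summands are identically distributed. K\"ohne and Mies~\cite{KM} allow locally stationary noise, but for a statistic in which short intervals are weighted down. We know of no limit theorem for~\eqref{eq:L} with general variances.

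In~\cite{Kab}, the statistic of Theorem~\ref{theo:known} is viewed as the largest standardized increment of a Brownian motion observed on an equidistant grid. Allowing all increments longer than the mesh raises the rate to $n\log^2n$. We ask what happens if the number of observation times is kept, but the times are placed freely. They may then form clusters, clusters of clusters, and so on, on as many as $n$ scales. Can some placement give a larger rate than the equidistant one? Is there always a rate? Our main result answers both questions.

\begin{theorem}\label{theo:main}
For every choice of the variances, $L_n$ has an extreme-value rate $f_n$. It is given by~\eqref{eq:fn} below and satisfies
\begin{equation}\label{eq:range}
(1-o(1))\,n\le f_n\le(1+o(1))\,Hn\log n.
\end{equation}
Conversely, every sequence satisfying~\eqref{eq:range} is the rate of $L_n$ for some choice of the variances.
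\end{theorem}

Taking nearly worst variances for each $n$, we get, with $N=Hn\log n$,
$$
\lim_{n\to\infty}\ \sup_{d_1,\ldots,d_n>0}\P[L_n>a_N+b_N\tau]=1-\exp(-e^{-\tau}).
$$
So the critical values for equal variances are asymptotically valid for all variances simultaneously. The next theorem says when they are asymptotically exact.

\begin{theorem}\label{theo:equality}
Let $l=[\log n]$ and
$$
\eta_i=\frac1l\sum_{j=i+1}^{i+l}\Big|\frac{d_j}{d_i}-1\Big|,\qquad 1\le i\le n-l.
$$
Then $L_n$ has rate $Hn\log n$ if and only if $\#\{i:\eta_i>\eps\}=o(n)$ for every $\eps>0$.
\end{theorem}

There is no corresponding stochastic ordering valid for all $n$. For $n=3$, the largest correlation between two of the six variables in~\eqref{eq:L} is $\sqrt{2/3}$ for the variances $(1,1,1)$, and only $\sqrt{5/8}$ for $(3,2,3)$. Two standard Gaussian variables with correlation $\rho$ both exceed $u$ with probability $\exp(-(1+o(1))u^2/(1+\rho))$. By Bonferroni's inequalities, $(3,2,3)$ gives the larger value of $\P[L_3>u]$ for large $u$.

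The sharp constant in~\eqref{eq:range} rests on the following inequality. Here and below, $B$ is a standard two-sided Brownian motion.

\begin{theorem}\label{theo:grid}
For all $0=t_0<t_1<\ldots<t_n$,
$$
\E\Big[\exp\max_{0\le i\le n}\big(B(t_i)-t_i/2\big)\Big]\le 3+n\,h(t_n/n).
$$
\end{theorem}

For $t_i=ia$, the left-hand side divided by $t_n$ tends to the discrete Pickands constant $h(a)/a$; see~\cite[Section 7]{Kab}. Hence no grid with mean spacing $a$ has a larger constant than $a\Z$. The constants of equidistant grids are studied in~\cite{DY,BJ}. Non-equidistant grids for Brownian crossing probabilities appear in~\cite{BCM}.

\section{The Effective Number of Increments}\label{sec:rate}

Let $T=\{t_0<\ldots<t_n\}$, $n\ge1$. We call the intervals $[t_{i-1},t_i]$ the \emph{gaps} of $T$ and denote their lengths by $d_i$. Let $\cI$ be the set of intervals $[t_i,t_j]$, $i<j$. For any interval $I=[t,t']$ put
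$$
X(I)=\frac{B(t')-B(t)}{\sqrt{|I|}},\qquad\text{and let}\quad L(T)=\max_{I\in\cI}X(I).
$$
Then $L(T)$ has the law of~\eqref{eq:L}. For $t\in T$ and $\lambda>0$ define
$$
p(t,\lambda)=\P\Big[B(\lambda(s-t))<\tfrac12\lambda|s-t|\ \text{ for all }s\in T\setminus\{t\}\Big].
$$
At a level $u>0$, we give $I=[t,t']\in\cI$ the weight $p(I)$ and add up the weights:
$$
p(I)=p\big(t,u^2/|I|\big)\,p\big(t',u^2/|I|\big),\qquad R_T(u)=\sum_{I\in\cI}p(I).
$$
The rate in Theorem~\ref{theo:main} is
\begin{equation}\label{eq:fn}
f_n=R_T\big(\sqrt{2\log n}\big).
\end{equation}
We deduce Theorem~\ref{theo:main} from two statements in which $n$ and $u$ are unrelated.

\begin{theorem}\label{theo:tail}
As $u\to\infty$, uniformly in $n\ge1$ and $T$,
$$
\P[L(T)>u]\sim1-\exp\big(-R_T(u)\Psi(u)\big).
$$
\end{theorem}

\begin{theorem}\label{theo:bounds}
As $u\to\infty$, uniformly in $n\ge1$ and $T$,
$$
(1-o(1))\,n\le R_T(u)\le\Big(\frac H2+O\big((\log u)^{-1/2}\big)\Big)nu^2.
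$$
\end{theorem}

Some examples are collected in the following table. The first two follow from Theorem~\ref{theo:equality}. The last two are checked in Section~\ref{sec:upper}.

\begin{center}
\begin{tabular}{|l|l|l|}
\hline
&$d_i$&rate\\
\hline
1.&$i^\gamma$, $\gamma\in\R$&$Hn\log n$\rule{0mm}{5mm}\\
2.&$\exp(i/\log^2n)$&$Hn\log n$\\
3.&$q^i$, $q>1$&$n\log\log n/\log q$\\
4.&$n^i$&$n$\\
\hline
\end{tabular}
\end{center}

Section~\ref{sec:peaks} identifies $R_T(u)\Psi(u)$ with the asymptotic mean number of local maxima above $u$. Theorem~\ref{theo:tail} is proved in Section~\ref{sec:poisson}, and Theorem~\ref{theo:grid} in Section~\ref{sec:grid}. Section~\ref{sec:upper} completes the proofs of Theorems~\ref{theo:bounds} and~\ref{theo:main}. Section~\ref{sec:equality} contains the proof of Theorem~\ref{theo:equality}. Throughout, $u$ is large, $c$ and $C$ are positive absolute constants, and all asymptotic relations as $u\to\infty$ are uniform in $n$ and $T$.

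\section{High Local Maxima of the Increment Field}\label{sec:peaks}

We count clumps of exceedances by their highest points, as in~\cite{Ald}. We use three standard inequalities; see~\cite[Chapter 2]{AT} and~\cite[Section 4.2]{LLR}. Borell's inequality says that a bounded centered Gaussian field $Y$ with variances at most $\sigma^2$ satisfies $\P[\sup Y>\E\sup Y+x]\le e^{-x^2/(2\sigma^2)}$ for $x>0$.

For the other two, split a finite, jointly Gaussian family of standard variables with non-negative correlations into groups. By Slepian's inequality, the probability that all variables stay below given levels is at least the product of the corresponding probabilities for the groups. By Berman's inequality, if all levels equal $v$, the difference is at most
\begin{equation}\label{eq:berman}
\sum\rho\,(1-\rho^2)^{-1/2}e^{-v^2/(1+\rho)}.
\end{equation}
The sum runs over pairs from different groups, and $\rho$ is the correlation of the pair.

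The weights $p(I)$ can be arbitrarily small, so we need to control relative errors. For a finite set $S\subset(0,\infty)$ let
$$
q_S(\mu)=\P[B(r)<\mu r\text{ for all }r\in S].
$$
The next lemma is an instance of the variation diminishing property of the Gaussian kernel~\cite{Karlin}.

\begin{lemma}\label{lem:ratio}
On $(0,\infty)$, the function $q_S(\mu)$ is non-decreasing and $q_S(\mu)/\mu$ is non-increasing.
\end{lemma}

\begin{proof}
The first claim is clear. By time inversion, $q_S(x)=\P[x+B(1/r)>0\text{ for all }r\in S]$. Thus $q_S$ is obtained from the constant $1$ by finitely many multiplications by $1_{(0,\infty)}$ and Gaussian convolutions.

Fix $\gamma>0$. Consider the following property of a function $f:\R\to[0,1]$: there is $x_0\ge0$ such that $f(x)-\gamma x$ is non-negative for $x<x_0$ and non-positive for $x>x_0$. The constant $1$ has it, and multiplication by $1_{(0,\infty)}$ preserves it. If $g$ is the convolution of $f$ with the centered normal density of variance $s$, then
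$$
\sqrt{2\pi s}\,e^{(x^2-2xx_0)/(2s)}\big(g(x)-\gamma x\big)=\int_\R\big(f(y)-\gamma y\big)e^{-y^2/(2s)}e^{x(y-x_0)/s}\,dy.
$$
The right-hand side is non-increasing in $x$, so $g$ has the property too. Hence $q_S$ has it for every $\gamma>0$. This excludes $q_S(x)/x<\gamma<q_S(x')/x'$ with $0<x<x'$.
\end{proof}

We have $p(t,\lambda)=q_{S_-}(\sqrt\lambda/2)\,q_{S_+}(\sqrt\lambda/2)$, where $S_-$ and $S_+$ are the sets of distances from $t$ to the points of $T$ on its left and on its right. Therefore, for $\gamma\ge1$,
\begin{equation}\label{eq:scale}
p(t,\lambda)\le p(t,\gamma\lambda)\le\gamma\,p(t,\lambda),\qquad R_T(u)\le R_T(\gamma u)\le\gamma^4R_T(u).
\end{equation}
Time inversion and the reflection principle also give
\begin{equation}\label{eq:far}
\P[B(r)\ge\mu r\text{ for some }r\ge s]=2\Psi(\mu\sqrt s),\qquad\mu,s>0.
\end{equation}

Let $U_\eps(I)$ be the set of all intervals whose two endpoints differ from those of $I$ by at most $\eps|I|$. Put $\delta=u^{-1/2}$. We call $I\in\cI$ a \emph{peak} if $X(J)<X(I)$ for every other $J\in\cI\cap U_\delta(I)$.

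\begin{proposition}\label{prop:peak}
Uniformly in $I\in\cI$ and $|v-u|\le1$,
$$
\P[I\text{ is a peak},\ X(I)>v]\sim p(I)\Psi(v).
$$
\end{proposition}

\begin{proof}
By translation and scaling we may take $I=[0,1]$. Condition on $B(1)=z>v$ and write $B(r)=zr+\beta(r)$ on $[0,1]$, with $\beta$ a Brownian bridge. For $0\le r\le\delta$ put
$$
V_1(r)=-\beta(r),\quad V_2(r)=\beta(1-r),\quad V_3(r)=-B(-r),\quad V_4(r)=B(1+r)-B(1).
$$
Let $S_1',\ldots,S_4'$ be the sets of $r>0$ for which $r$, $1-r$, $-r$, $1+r$, respectively, belongs to $T$. Let $S_k=S_k'\cap(0,\delta]$ and
$$
g(\mu)=\P[V_k(r)<\mu r\text{ for all }r\in S_k,\ k=1,\ldots,4].
$$
Suppose that $J$ arises from $I$ by moving the left endpoint a distance $r\le\delta$ and the right endpoint a distance $r'\le\delta$. The increment of $B$ over $J$ equals
$$
z\,\frac{1+|J|}2+\Big(V_k(r)-\frac{zr}2\Big)+\Big(V_{k'}(r')-\frac{zr'}2\Big),
$$
where $k\in\{1,3\}$ and $k'\in\{2,4\}$ record the directions of the moves. Since $0\le(1+|J|)/2-\sqrt{|J|}\le\delta(r+r')$, we obtain
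\begin{equation}\label{eq:sandwich}
g\big((1-2\delta)z/2\big)\le\P[I\text{ is a peak}\mid B(1)=z]\le g(z/2).
\end{equation}

We claim that $g(\mu)\sim\prod_kq_{S_k'}(\mu)$ uniformly in $\mu\ge u/4$. Write $g=g_0\,q_{S_3}q_{S_4}$, where $g_0$ is the probability of the conditions with $k=1,2$. Let $q=q_{S_1}q_{S_2}$. The law of $(V_1,V_2)$ has density
$$
(1-2\delta)^{-1/2}\exp\Big\{-\frac{(V_1(\delta)+V_2(\delta))^2}{2(1-2\delta)}\Big\}
$$
with respect to that of two independent Brownian motions on $[0,\delta]$. Hence $g_0\le(1-2\delta)^{-1/2}q$.

For a lower bound, let $\xi$ be an independent standard normal variable. Since $\beta(r)-\xi r$ is a Brownian motion, $V_1(r)+\xi r$ and $V_2(r)+\xi r$ are independent Brownian motions on $[0,\delta]$. Thus $q(x)=\E g_0(x+\xi)$ for all $x$. Using the upper bound just proved and Lemma~\ref{lem:ratio}, we get
$$
(1-\mu^{-1/2})^2q(\mu)\le q(\mu-\sqrt\mu)\le g_0(\mu)+2q(\mu)\,\E\big[(1+\xi/\mu)^2;\ \xi>\sqrt\mu\big].
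$$
So $g_0(\mu)\sim q(\mu)$. By Slepian's inequality and~\eqref{eq:far},
$$
\big(1-2\Psi(\mu\sqrt\delta)\big)q_{S_k}(\mu)\le q_{S_k'}(\mu)\le q_{S_k}(\mu).
$$
As $\mu\sqrt\delta\to\infty$, the claim follows.

By the claim and Lemma~\ref{lem:ratio}, both sides of~\eqref{eq:sandwich} are equivalent to $p(0,z^2)p(1,z^2)$, uniformly in $z>v$. By~\eqref{eq:scale}, the ratio of this product to $p(I)$ lies between $1$ and $(z/u)^4$. Integration over $z>v$ completes the proof.
\end{proof}

Next we show that two separated high values rarely occur in the same region. The correlation of $X(I)$ and $X(J)$ is $\rho(I,J)=|I\cap J|/\sqrt{|I||J|}$. Suppose that $J\notin U_\delta(I)$. If an endpoint has moved inwards by more than $\delta|I|$, then $|I|\ge(1+\delta)|I\cap J|$. If it has moved outwards, then $|J|\ge(1+\delta)|I\cap J|$. Hence
\begin{equation}\label{eq:corr}
\rho(I,J)\le1-\delta/3\qquad\text{for }J\notin U_\delta(I).
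\end{equation}
For an interval $I_0$, let $\cN(I_0)$ consist of the intervals of length at least $|I_0|/10$ that are contained in the $10|I_0|$-neighbourhood of $I_0$. Let $A(I_0)$ be the event that $X(I)>u-1$ and $X(J)>u-1$ for some $I,J\in\cN(I_0)$ with $J\notin U_\delta(I)$.

\begin{lemma}\label{lem:two}
We have $\P[A(I_0)]\le\exp(-u^2/2-cu^{3/2})$. Outside $A(I_0)$, the following holds almost surely. If $I\in\cI$, $U_{3\delta}(I)\subset\cN(I_0)$ and $X(I)>u-1$, then $U_\delta(I)$ contains a peak $J$ with $X(J)\ge X(I)$.
\end{lemma}

\begin{proof}
Consider the field $X(I)+X(J)$, indexed by the pairs in the definition of $A(I_0)$. Its variance is at most $4-2\delta/3$ by~\eqref{eq:corr}, and its expected supremum is at most $C$ by scaling. Borell's inequality gives
$$
\P[A(I_0)]\le\exp\Big\{-\frac{(2u-2-C)^2}{8-4\delta/3}\Big\},
$$
which proves the first claim. For the second, let $J$ maximize $X$ on $\cI\cap U_{3\delta}(I)$; ties have probability zero. Outside $A(I_0)$ we have $J\in U_\delta(I)$. Then $U_\delta(J)\subset U_{3\delta}(I)$, so $J$ is a peak.
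\end{proof}

\begin{cor}\label{cor:lower}
We have $R_T(u)\ge(1-o(1))n$.
\end{cor}

\begin{proof}
The $n$ sets $U_\delta([t_{i-1},t_i])$ are disjoint. By Lemma~\ref{lem:two}, each contains a peak above $u$ with probability at least $(1-o(1))\Psi(u)$. By Proposition~\ref{prop:peak}, the mean number of all peaks above $u$ is $(1+o(1))R_T(u)\Psi(u)$.
\end{proof}

\section{Poisson Approximation for Arbitrary Variances}\label{sec:poisson}

To prove Theorem~\ref{theo:tail}, we divide the set of intervals into cells and show that the cell maxima are nearly independent. We write $R=R_T(u)$ and $\Lambda=R\Psi(u)$.

Let $\theta,\omega\in[0,1)$ and $r_k=2^{k+\theta}$. For $k,j\in\Z$, the intervals $[x,x+y]$ with
$$
r_k\le y<2r_k,\qquad j+\omega\le x/r_k<j+\omega+1
$$
form a \emph{cell} of level $k$. A cell is \emph{occupied} if it meets $\cI$. The next lemma is a one-dimensional form of the well-separated pair decomposition of Callahan and Kosaraju~\cite{CK}.

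\begin{lemma}\label{lem:cells}
At most $12n$ cells are occupied.
\end{lemma}

\begin{proof}
Choose a member of $\cI$ in each occupied cell of level $k$. These intervals have length at least $r_k$, consist of gaps shorter than $2r_k$, and cover no point more than three times. Their number is therefore at most $3\sum_i(d_i/r_k)1_{d_i<2r_k}$. For each $i$, the sum of $(d_i/r_k)1_{d_i<2r_k}$ over $k$ is at most $4$.
\end{proof}

Call $I\in\cI$ \emph{inner} if $U_{2\delta}(I)$ lies in a single cell. For independent uniform $\theta$ and $\omega$, a given $I$ fails to be inner with probability at most $C\delta$. We may thus fix $\theta,\omega$ such that
\begin{equation}\label{eq:inner}
\sum_{I\text{ not inner}}p(I)\le C\delta R.
\end{equation}
For an occupied cell $Q$, let $L_Q$ be the maximum of $X$ over the inner intervals in $Q$, with $\max\emptyset=-\infty$.

\begin{lemma}\label{lem:sum}
Uniformly in $|v-u|\le1$, we have $\sum_Q\P[L_Q>v]\sim R\Psi(v)$.
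\end{lemma}

\begin{proof}
Fix $I_Q\in Q$ and let $A_Q=A(I_Q)$. By Lemmas~\ref{lem:two} and~\ref{lem:cells} and Corollary~\ref{cor:lower},
$$
\delta^{-2}\sum_Q\P[A_Q]=o(R\Psi(v)).
$$
If $L_Q>v$ and $A_Q$ does not occur, then $Q$ contains a peak above $v$. So the upper bound follows from Proposition~\ref{prop:peak}.

Let $N_Q$ be the number of inner peaks above $v$ in $Q$. If $I$ and $J$ are peaks and $X(J)>X(I)$, then $J\notin U_\delta(I)$. Hence $N_Q\le C\delta^{-2}$, and $N_Q\ge2$ implies $A_Q$. It follows that
$$
\E N_Q\le\P[L_Q>v]+C\delta^{-2}\P[A_Q].
$$
Summing over $Q$ and using Proposition~\ref{prop:peak} and~\eqref{eq:inner}, we get the lower bound.
\end{proof}

\begin{lemma}\label{lem:indep}
We have $\P[\max_QL_Q\le u]=e^{-\Lambda}+o(\Lambda)$.
\end{lemma}

\begin{proof}
For $I$ in a cell $Q$ of level $k$, let $I^*$ be obtained by rounding both endpoints to $r_ku^{-6}\Z$. There are at most $Cu^{12}$ rounded intervals per cell. The variance of $X(I)-X(I^*)$ is at most $Cu^{-6}$. The Brownian modulus of continuity gives $\E\sup_{I\in Q}|X(I)-X(I^*)|\le Cu^{-2}$. Put $\eps=u^{-3/2}$. By Borell's inequality,
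\begin{equation}\label{eq:round}
\sum_Q\P\Big[\sup_{I\in Q}|X(I)-X(I^*)|>\eps\Big]\le Cne^{-cu^3}=o(\Lambda).
\end{equation}

Let $L_Q^*$ be the maximum of $X(I^*)$ over the inner $I\in Q$, and let $v=u\pm\eps$. Since $\Psi(u\pm2\eps)\sim\Psi(u)$, Lemma~\ref{lem:sum} and~\eqref{eq:round} give $\sum_Q\P[L_Q^*>v]\sim\Lambda$. Each summand is at most $Cu^{12}\Psi(v)=o(1)$. Therefore
$$
\prod_Q\P[L_Q^*\le v]=e^{-(1+o(1))\Lambda}=e^{-\Lambda}+o(\Lambda).
$$

It remains to bound~\eqref{eq:berman} for the distinct rounded intervals, grouped by cells. If $I$ is inner, then $U_\delta(I^*)$ lies in the cell of $I$. So correlations between different groups are at most $1-\delta/3$, by~\eqref{eq:corr}. Fix $I^*$ of level $k$. On each level $k'\ge k$, at most $C$ cells contain intervals overlapping $I^*$, and the corresponding correlations are at most $C2^{(k-k')/2}$. Thus the sum of all correlations is at most $Cnu^{24}$, and~\eqref{eq:berman} is at most
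$$
Cnu^{24}\delta^{-1/2}\exp\Big\{-\frac{v^2}{2-\delta/3}\Big\}=o(n\Psi(u))=o(\Lambda).
$$
Hence $\P[\max_QL_Q^*\le u\pm\eps]=e^{-\Lambda}+o(\Lambda)$. Now apply~\eqref{eq:round} once more.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{theo:tail}}]
If $L(T)>u\ge\max_QL_Q$, then the maximizing interval is a peak above $u$ which is not inner. This has probability $o(\Lambda)$, by Proposition~\ref{prop:peak} and~\eqref{eq:inner}. So
\begin{equation}\label{eq:poisson}
\P[L(T)>u]=1-e^{-\Lambda}+o(\Lambda).
\end{equation}
For fixed $\Lambda_0$, this proves the theorem in the range $\Lambda\le\Lambda_0$. If $\Lambda>\Lambda_0$, choose $u'>u$ with $R_T(u')\Psi(u')=\Lambda_0$. This is possible because $R_T$ is continuous and bounded. Applying~\eqref{eq:poisson} at $u'$, we get $\P[L(T)>u]\ge1-e^{-\Lambda_0}-o(1)$. Since $\Lambda_0$ is arbitrary, the theorem follows.
\end{proof}

\section{An Extremal Property of the Equidistant Grid}\label{sec:grid}

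In this section we prove Theorem~\ref{theo:grid} in a stronger form. Let $Z(s)=B(s)-s/2$ and
$$
W(T)=\E\Big[\exp\max_{t\in T}Z(t-t_0)\Big].
$$
We use the following facts from~\cite[Sections 3 and 7]{Kab}:
\begin{equation}\label{eq:facts}
h(a)=\P[Z(ka)<0\ \forall k\ge1]^2=\lim_{n\to\infty}\frac{W(\{0,a,\ldots,na\})}n,\qquad\lim_{a\downarrow0}\frac{h(a)}a=\frac12.
\end{equation}

\begin{proposition}\label{prop:K}
For each $a>0$ there is a concave function $K:(0,\infty)\to[0,\infty)$ with $K(a)=h(a)$ such that, for every $T$,
\begin{equation}\label{eq:WK}
W(T)\le3+\sum_{i=1}^nK(d_i).
\end{equation}
The function $K$ is not affine on any interval having $a$ as an endpoint.
\end{proposition}

We construct $K$ as a variant, for an infinite invariant measure, of the Donsker--Varadhan functional~\cite{DV}. We write it in the two-function form familiar from the Schr\"odinger problem~\cite{Leo}.

Let $\nu(dx)=e^xdx$ and $P_sf(x)=\E f(x+B(s)+s/2)$. The measure $\nu(dx)P_s(x,dy)$ is symmetric in $x$ and $y$. So $P_s$ is a self-adjoint contraction semigroup on $L^2(\nu)$, and it preserves $\nu$-integrals. In this section, norms and inner products refer to $L^2(\nu)$.

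Let $\cG$ be the class of measurable functions $g$ that vanish on $(-\infty,0]$, lie between two positive constants on $(0,\infty)$, and satisfy $1-g\in L^2(\nu)$. It is closed under geometric means. Put
$$
\varphi(x)=\P[x+B(ka)+ka/2>0\text{ for all }k=0,1,\ldots].
$$
Since $\sup_{s\ge0}Z(s)$ is standard exponential, $1-\varphi(x)\le e^{-x}$. Thus $\varphi\in\cG$. Also, $\varphi=P_a\varphi$ on $(0,\infty)$. For $f,g\in\cG$ define
\begin{align*}
\cE_s(f,g)&=\langle1-f,(1-P_s)(1-g)\rangle\\
&=\frac12\iint\big(f(x)-f(y)\big)\big(g(x)-g(y)\big)\,\nu(dx)P_s(x,dy),\\
D(fg)&=\int_0^\infty\Big(fg-\varphi^2-\varphi^2\log\frac{fg}{\varphi^2}\Big)d\nu.
\end{align*}
The last integrand is comparable to $(fg-\varphi^2)^2$, so $D(fg)$ is finite. Let
$$
\cJ_s(f,g)=\cE_s(f,g)-D(fg),\qquad K(s)=\sup\{\cJ_s(g,g):g\in\cG,\ g\le2\}.
$$
Taking $g=\varphi$ shows that $K\ge0$. We have two identities:
\begin{gather}
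\cJ_s(\sqrt{fg},\sqrt{fg})-\cJ_s(f,g)=\frac12\iint\Big(\sqrt{f(x)g(y)}-\sqrt{f(y)g(x)}\Big)^2\nu(dx)P_s(x,dy),\label{eq:id1}\\
2\cJ_{(r+s)/2}(f,g)-\cJ_r(f,f)-\cJ_s(g,g)=\|P_{r/2}f-P_{s/2}g\|^2.\label{eq:id2}
\end{gather}
The first follows from the double integral for $\cE_s$. The second follows from self-adjointness and $D(f^2)+D(g^2)-2D(fg)=\|f-g\|^2$. The next three lemmas prove Proposition~\ref{prop:K}.

\begin{lemma}\label{lem:Ka}
We have $K(a)=\cJ_a(\varphi,\varphi)=h(a)$.
\end{lemma}

\begin{proof}
For $g\in\cG$, the functions $g-\varphi$ and $\varphi-P_a\varphi$ vanish on complementary half-lines. Hence
$$
\cE_a(g,g)=\cE_a(\varphi,\varphi)+\|g-\varphi\|^2-\|P_{a/2}(g-\varphi)\|^2.
$$
The inequality $\log(g/\varphi)\le g/\varphi-1$ gives $D(g^2)\ge\|g-\varphi\|^2$. So the supremum defining $K(a)$ is attained at $\varphi$. With $Z_n^*=\sup_{1\le k\le n}Z(ka)$, its value is
$$
\cE_a(\varphi,\varphi)=\int_{-\infty}^0P_a\varphi\,d\nu=\int_{-\infty}^0e^x\,\P[Z_\infty^*<x]\,dx=\E(1-e^{Z_\infty^*})^+.
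$$
Let $W_n=W(\{0,a,\ldots,na\})$. Since $\E e^{Z(a)}=1$, we have $\E e^{Z_n^*}=W_{n-1}$. Therefore $W_n-W_{n-1}=\E(1-e^{Z_n^*})^+$, which tends to $K(a)$. By~\eqref{eq:facts}, the limit is $h(a)$.
\end{proof}

\begin{lemma}\label{lem:concave}
The function $K$ is finite and concave. It is not affine between $a$ and any $s\ne a$.
\end{lemma}

\begin{proof}
By~\eqref{eq:id1} and~\eqref{eq:id2}, $K(r)+K(s)\le2K((r+s)/2)$. Since $K\ge0$, it follows that $K\le2K(a)$ on $(0,2a)$, that $K\le4K(a)$ on $(0,4a)$, and so on. A locally bounded midpoint concave function is concave.

Suppose that $2K((a+s)/2)=K(a)+K(s)$. Choose $g_j\in\cG$ with $g_j\le2$ and $\cJ_s(g_j,g_j)\to K(s)$. Apply~\eqref{eq:id1} at time $(a+s)/2$, and~\eqref{eq:id2} with $r=a$, to the pair $(\varphi,g_j)$. Both right-hand sides must tend to $0$.

By the first of these facts, along a subsequence, $g_j(x)/\varphi(x)-g_j(y)/\varphi(y)\to0$ for almost all $x,y>0$. These ratios are uniformly bounded. So along a further subsequence $g_j\to\gamma\varphi$ almost everywhere, for some constant $\gamma$. The second fact and bounded convergence give $\gamma P_{s/2}\varphi=P_{a/2}\varphi$. Since $\varphi$ is comparable to $1_{(0,\infty)}$, we have $\log P_r\varphi(x)\sim-x^2/(2r)$ as $x\to-\infty$. Hence $s=a$.
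\end{proof}

\begin{lemma}
Inequality~\eqref{eq:WK} holds.
\end{lemma}

\begin{proof}
Let $\psi_n=1_{(0,\infty)}$ and $\psi_{i-1}=1_{(0,\infty)}P_{d_i}\psi_i$. Then
$$
1-\psi_i(x)=\P\Big[\max_{j\ge i}Z(t_j-t_i)\ge x\Big]\le e^{-x}.
$$
So $\psi_i\in\cG$, the function $\psi_i$ is non-decreasing, $1-\psi_i\in L^1(\nu)$, and $W(T)=\int(1-\psi_0)\,d\nu$.

Fix $i\ge1$ and put $f=\psi_i$, $s=d_i$ and $g=\varphi^2/P_sf$. Then $g\in\cG$. Monotonicity gives $P_sf\ge f/2$, so $fg\le2$. Using $fg-\varphi^2=g(f-P_sf)$ and $\int(f-P_sf)\,d\nu=0$, we find
$$
\int_0^\infty\varphi^2\log\frac{\psi_i}{\psi_{i-1}}\,d\nu=\int_\R(g-1)(f-P_sf)\,d\nu-D(fg)=\cJ_s(f,g).
$$
By~\eqref{eq:id1}, this is at most $K(d_i)$. Summing over $i$, we obtain
$$
\int_0^\infty\varphi^2(1-\psi_0)\,d\nu\le-\int_0^\infty\varphi^2\log\psi_0\,d\nu\le\sum_{i=1}^nK(d_i).
$$
The difference between $W(T)$ and the left-hand side is $1+\int_0^\infty(1-\varphi^2)(1-\psi_0)\,d\nu$, which is at most $1+\int_0^\infty2e^{-x}dx=3$.
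\end{proof}

Theorem~\ref{theo:grid} follows from the next corollary with $a=t_n/n$.

\begin{cor}\label{cor:grid}
For each $a>0$ there is a convex function $\Delta_a\ge0$ on $(0,\infty)$, vanishing only at $1$, such that $t_n-t_0\le na$ implies
\begin{equation}\label{eq:stab}
W(T)\le3+nh(a)-\sum_{i=1}^n\Delta_a(d_i/a).
\end{equation}
Moreover, $h$ is strictly concave.
\end{cor}

\begin{proof}
Let $\gamma$ be a supergradient of $K$ at $a$. Since $K\ge0$, we have $\gamma\ge0$. Put $\Delta_a(x)=h(a)+\gamma a(x-1)-K(ax)$. The properties of $\Delta_a$ and~\eqref{eq:stab} follow from Proposition~\ref{prop:K}. Applying~\eqref{eq:WK} to long equidistant grids with spacing $s\ne a$, we get $h(s)\le K(s)<h(a)+\gamma(s-a)$. As $a$ is arbitrary, $h$ is strictly concave.
\end{proof}

In particular, $h(a)/a$ is strictly decreasing, as shown in~\cite{BJ}, and $h(a)\le a/2$ by~\eqref{eq:facts}. Hence
\begin{equation}\label{eq:length}
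W(T)\le3+(t_n-t_0)/2.
\end{equation}

\section{The Largest Extreme-Value Rate}\label{sec:upper}

We now prove Theorems~\ref{theo:bounds} and~\ref{theo:main}. We bound $R=R_T(u)$ by an inner product, in which the two factors correspond to the two endpoints of an interval. Corollary~\ref{cor:grid} controls each factor. To avoid counting a gap on several scales, we assign it to a single long range of scales.

We need two properties of $W$. The first is
\begin{equation}\label{eq:Wp}
W(\lambda T)=\sum_{t\in T}p(t,\lambda).
\end{equation}
It follows from the change of measure used in~\cite{SY,DY}. Split the expectation according to the position $s$ of the maximum. Under the measure with density $e^{Z(s)}$, the process $Z(s+r)-Z(s)$, $r\ge-s$, has the law of $B(r)-|r|/2$, which gives~\eqref{eq:Wp}.

Second, if $t_0\in T'\subset T$, then
\begin{equation}\label{eq:remove}
W(T)\le W(T')+\sum_{i:\,t_i\notin T'}\min(1,\sqrt{d_i}).
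\end{equation}
Indeed, take $t_0=0$. The maxima of $e^Z$ over $T$ and $T'$ differ by at most the sum of $(e^{Z(t_i)}-e^{Z(t_{i-1})})^+$ over $t_i\notin T'$. The $i$th term has mean $1-2\Psi(\sqrt{d_i}/2)$.

Let $\kappa=u^{1/4}$, and let $\vartheta\in[0,1)$ be a shift to be chosen below. For $k\in\Z$ put
$$
y_k=\kappa^{k+\vartheta},\qquad w_k=y_k/\kappa,\qquad Y_k=[y_k-w_k,\ y_{k+1}+w_k].
$$
Each $y>0$ lies in at most two of the $Y_k$, and $\kappa/2\le y/w_k\le2\kappa^2$ on $Y_k$. The $i$th gap has \emph{class} $k(i)=k$ if $y_k\le u^2d_i<y_{k+1}$.

Let $\Omega=\{(k,x,y):k\in\Z,\ x\in\R,\ y\in Y_k\}$, with counting measure in $k$ and Lebesgue measure in $x,y$. From now on, norms and inner products refer to $L^2(\Omega)$. For a function $F$ on $\Omega$ put $\widetilde F(k,x,y)=F(k,x+y,y)$. Then $\|\widetilde F\|=\|F\|$. To a point of $\Omega$ we attach $w=w_k$, $\lambda=u^2/y$, the \emph{window} $[x,x+w)$, and
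$$
m(k,x,y)=\frac1w\sum_{t\in T\cap[x,x+w)}p(t,\lambda).
$$

\begin{lemma}\label{lem:inner}
We have $R\le(1+1/\kappa)^2\langle m,\widetilde m\rangle$.
\end{lemma}

\begin{proof}
Let $I=[t,t']\in\cI$ with $y_k\le|I|<y_{k+1}$. The set of $(x,y)$ with $t\in[x,x+w_k)$ and $t'\in[x+y,x+y+w_k)$ has area $w_k^2$. On this set, $y\in Y_k$ and $y\le(1+1/\kappa)|I|$. So $p(I)\le(1+1/\kappa)^2p(t,\lambda)p(t',\lambda)$ there, by~\eqref{eq:scale}. Integrate and sum over $I$.
\end{proof}

Let $N=N(k,x)$ be the number of gaps of class $k$ contained in the window. Let $T'$ consist of their right endpoints and of the first point of $T$ in the window. Define
$$
M=\frac Nw\,h\Big(\frac{\lambda w}N\Big),\qquad M_0=\frac1w\big(W(\lambda T')-3\big)^+,
$$
with $M=M_0=0$ if $N=0$. By Corollary~\ref{cor:grid}, $0\le M_0\le M$. The other gaps contribute the error $e=e_-+e_+$, where
$$
e_-=\min\Big(\lambda,\ \frac1w\sum_{k(i)<k}\sqrt{\lambda d_i}\Big),\qquad e_+=\frac1w\#\{i:k(i)>k\},
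$$
and only gaps contained in the window are counted. We claim that
\begin{equation}\label{eq:m}
m\le M_0+e+3/w.
\end{equation}
Removing points from $T$ increases $p(t,\lambda)$. So by~\eqref{eq:Wp}, $wm\le W(\lambda(T\cap[x,x+w)))$ for a non-empty window. Now use~\eqref{eq:length} if $e_-=\lambda$, and~\eqref{eq:remove} otherwise.

\begin{lemma}\label{lem:M}
We have $\|M\|^2\le Hnu^2/2$.
\end{lemma}

\begin{proof}
For $N>0$, the substitution $y=vu^2w/N$ gives
$$
\int_{Y_k}M^2\,dy\le\frac{Nu^2}w\int_0^\infty h(1/v)^2\,dv=\frac{Hu^2}2\cdot\frac Nw.
$$
The integral of $N/w$ over $x$ is at most the number of gaps of class $k$.
\end{proof}

\begin{lemma}\label{lem:e}
The shift $\vartheta$ can be chosen so that $\|e\|^2\le Cnu^2/\log u$.
\end{lemma}

\begin{proof}
The square of a minimum of two non-negative numbers is at most their product. A given gap lies in the window for a set of $x$ of measure at most $w$. Therefore
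$$
\|e_-\|^2\le2\sum_i\int_{y_{k(i)+1}/2}^\infty\Big(\frac{u^2}y\Big)^{3/2}\sqrt{d_i}\,dy\le Cu^2\sum_i\Big(\frac{u^2d_i}{y_{k(i)+1}}\Big)^{1/2}.
$$
A window contains at most $w/d_i$ gaps of length at least $d_i$. Counting pairs of gaps by their shorter member, we get $(we_+)^2\le2\sum w/d_i$, where the sum is over the gaps counted in $e_+$. Hence
$$
\|e_+\|^2\le\sum_i\frac2{d_i}\sum_{k<k(i)}|Y_k|\le Cu^2\sum_i\frac{y_{k(i)}}{u^2d_i}.
$$
If $\vartheta$ is uniform, then $\log_\kappa(u^2d_i/y_{k(i)})$ is uniform on $[0,1)$. Each summand in the two final sums then has mean at most $2/\log\kappa$.
\end{proof}

We fix such a $\vartheta$. The term $3/w$ in~\eqref{eq:m} matters only where both windows meet $T$.

\begin{lemma}\label{lem:e0}
The function $e_0=(3/w)1_{m\widetilde m>0}$ satisfies $\|e_0\|^2\le Cnu$.
\end{lemma}

\begin{proof}
If $m\widetilde m>0$, then $U_{1/4}([x,x+y])$ meets an occupied cell. For a given cell, the integral of $y^{-2}dx\,dy$ over such $(x,y)$ is at most $C$. Since $e_0^2\le36\kappa^4/y^2$, the claim follows from Lemma~\ref{lem:cells}.
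\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{theo:bounds}}]
The lower bound is Corollary~\ref{cor:lower}. By~\eqref{eq:m},
$$
m\widetilde m\le(M_0+e+e_0)(\widetilde M_0+\widetilde e+e_0).
$$
Lemmas~\ref{lem:inner}--\ref{lem:e0} and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:key}
R\le\langle M_0,\widetilde M_0\rangle+\frac{Cnu^2}{\sqrt{\log u}}.
\end{equation}
Finally, $\langle M_0,\widetilde M_0\rangle\le\|M\|^2\le Hnu^2/2$.
\end{proof}

We can now compute~\eqref{eq:fn} for entries 3 and 4 of the table. Put $u^2=2\log n$. If $d_i=n^i$, then by~\eqref{eq:scale} and~\eqref{eq:Wp} the intervals ending at $t_j$ have total weight at most $W(u^2n^{-j}\{t_0,\ldots,t_{j-1}\})$. This set has diameter at most $2u^2/n$, so the total weight is at most $1+o(1)$. With Corollary~\ref{cor:lower}, we get $f_n\sim n$.

Let $d_i=q^i$ with fixed $q>1$. Then $t_j-t_i$ is of order $q^j$. By~\eqref{eq:far}, the intervals $[t_i,t_j]$ with $j-i\le\log_qu^2-A$ have weight arbitrarily close to $1$ if $A$ is large. By~\eqref{eq:Wp} and~\eqref{eq:length}, the other intervals ending at $t_j$ have total weight bounded in terms of $q$ and $A$. Hence $f_n\sim n\log_qu^2\sim n\log\log n/\log q$.

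\begin{proof}[\textbf{Proof of Theorem~\ref{theo:main}}]
Define $f_n$ by~\eqref{eq:fn}. Theorem~\ref{theo:bounds} gives~\eqref{eq:range}. Hence $u_n=a_{f_n}+b_{f_n}\tau\sim\sqrt{2\log n}$, and $R_T(u_n)\sim f_n$ by~\eqref{eq:scale}. Since $f_n\Psi(u_n)\to e^{-\tau}$, Theorem~\ref{theo:tail} shows that $f_n$ is the rate.

For fixed $n$, the number $f_n$ depends continuously on $(d_1,\ldots,d_n)\in(0,\infty)^n$. It is equivalent to $n$ for $d_i=n^i$. For equal variances it is equivalent to $Hn\log n$, by Theorem~\ref{theo:known} and the uniqueness of the rate. The intermediate value theorem gives the converse statement.
\end{proof}

\section{Variances Attaining the Largest Rate}\label{sec:equality}

It remains to prove Theorem~\ref{theo:equality}. In this section $u^2=2\log n\sim2l$, so that $R=f_n$. The condition of the theorem says that $\eta_i\to0$ in probability when $i$ is uniform on $\{1,\ldots,n\}$. Indices within $O(l)$ of the two ends have negligible probability and are ignored.

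\begin{lemma}\label{lem:suff}
If $\eta_i\to0$ in probability, then $f_n\sim Hn\log n$.
\end{lemma}

\begin{proof}
For $0\le k\le l/2$, the sums defining $\eta_i$ and $\eta_{i+k}$ share at least $l/2$ indices. One of these indices satisfies
$$
|d_j/d_i-1|+|d_j/d_{i+k}-1|\le2(\eta_i+\eta_{i+k}).
$$
So $d_{i+k}/d_i\to1$ in probability. Shifting $i$ and iterating a bounded number of times, we get the same for every non-random $k=O(l)$.

Fix $y>0$ and let $k=\lceil yl\rceil$. Cover $\{i+1,\ldots,i+k\}$ by blocks of length $l$ and use $\eta_i,\eta_{i+l},\ldots\to0$. This gives $(t_{i+k}-t_i)/(kd_i)\to1$ in probability. Put $\lambda=u^2/(t_{i+k}-t_i)$. For each fixed $j\in\Z$, both $\lambda d_{i+j}$ and $\lambda d_{i+k+j}$ then tend to $2/y$ in probability.

By~\eqref{eq:far}, the points with $\lambda|s-t|\ge A$ change $p(t,\lambda)$ by at most $4\Psi(\sqrt A/2)$. It follows from~\eqref{eq:facts} that $p([t_i,t_{i+k}])\to h(2/y)^2$ in probability. By Fatou's lemma,
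$$
\liminf_{n\to\infty}\frac{f_n}{nl}\ge\int_0^\infty h(2/y)^2\,dy=H.
$$
The matching upper bound is~\eqref{eq:range}.
\end{proof}

For the converse, assume from now on that $R\sim Hnu^2/2$. We use the notation of Section~\ref{sec:upper}. By~\eqref{eq:key} and Lemma~\ref{lem:M}, the three numbers
$$
\langle M_0,\widetilde M_0\rangle\le\|M_0\|^2\le\|M\|^2
$$
are all equivalent to $Hnu^2/2$. Since $0\le M_0\le M$, both $\|M-M_0\|^2$ and $\|M_0-\widetilde M_0\|^2$ are $o(nu^2)$. Together with Lemma~\ref{lem:e}, this gives
\begin{equation}\label{eq:small}
\|M-M_0\|^2+\|M-\widetilde M\|^2+\|e\|^2=o(nu^2).
\end{equation}

For a window $(k,x)$ with $N>0$, let $\bar d=w/N$. Let $\Pi$ be the measure on windows with density $N/(nw)$. The $i$th gap contributes mass $(1-d_i/w_{k(i)})/n$ to $\Pi$, and $d_i/w_{k(i)}\le\kappa^2/u^2$. So $\Pi$ has total mass $1-o(1)$, and we use the language of probability for it. Choosing a window according to $\Pi$, and then one of its $N$ gaps of class $k$ uniformly, yields an index $i$ that is asymptotically uniform in total variation.

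Put $y=vu^2\bar d$. For a function $F$ on $\Omega$, extended by zero,
$$
\int\!\!\int_0^\infty(\bar dF)^2\,dv\,d\Pi=\frac{\|F1_{N>0}\|^2}{nu^2}.
$$
Also, $\bar dM=h(1/v)1_{y\in Y_k}$. Let $v$ be uniform on $(0,1)$ and independent of the window. Since $\|M\|^2\sim Hnu^2/2$, we have $y\in Y_k$ with probability tending to $1$. By~\eqref{eq:small}, in probability,
\begin{equation}\label{eq:prob}
\bar dM_0-h(1/v)\to0,\qquad\bar de\to0,\qquad\bar d\widetilde M-h(1/v)\to0.
\end{equation}

Call a window \emph{$\eps$-regular} if $N>0$ and all but at most $\eps N$ of its gaps of class $k$ satisfy $|d_i/\bar d-1|\le\eps$.

\begin{lemma}\label{lem:regular}
For every $\eps>0$, the windows that are not $\eps$-regular have $\Pi$-measure $o(1)$.
\end{lemma}

\begin{proof}
It suffices to prove this along a subsequence of any given subsequence. We may therefore fix a value $v\in(0,1)$ for which~\eqref{eq:prob} holds in $\Pi$-probability. The asymptotic statements below hold in the same sense. Note that $a=\lambda\bar d=1/v$ is now fixed.

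Let $d_1',\ldots,d_N'$ be the lengths of the gaps of $T'$. We have $\bar dM_0=(W(\lambda T')-3)^+/N\to h(a)>0$. By~\eqref{eq:stab},
$$
\frac1N\sum_{j=1}^N\Delta_a(d_j'/\bar d)\to0.
$$
As $\Delta_a$ is convex and vanishes only at $1$, all but a fraction $o(1)$ of the $d_j'$ equal $(1+o(1))\bar d$.

Each gap of $T'$ consists of one gap of class $k$, possibly preceded by gaps of other classes. The relation $\bar de\to0$ shows that the sum of $\min(1,\sqrt{\lambda d_i})$ over all these other gaps is $o(N)$. So in all but a fraction $o(1)$ of the gaps of $T'$ this sum is $o(1)$, and the other gaps have total length $o(\bar d)$. The lemma follows.
\end{proof}

Choose $\eps=\eps_n\to0$ so slowly that Lemma~\ref{lem:regular} remains true, and call the $\eps_n$-regular windows \emph{regular}.

\begin{lemma}\label{lem:cover}
For all windows outside a set of $\Pi$-measure $o(1)$, gaps of length $(1+o(1))\bar d$ cover a fraction $1-o(1)$ of $[x,x+u^2\bar d]$, and $w=o(u^2\bar d)$.
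\end{lemma}

\begin{proof}
If $y\in Y_k$, then $w\le2y/\kappa\le2u^2\bar d/\kappa$. This proves the last claim.

Let $\zeta=\widetilde N/N$. Then $\bar d\widetilde M=\zeta h(1/(v\zeta))$, read as $0$ for $\zeta=0$. This is continuous and strictly increasing in $\zeta$, because $h(a)/a$ is strictly decreasing. So $\zeta\to1$ in probability, by~\eqref{eq:prob}.

The triple $(k,x,y)$ has density $1/(nu^2\bar d^{\,2})$ on $0<y<u^2\bar d$. Let $\bar d'=\bar d/\zeta$ be the value of $\bar d$ for the window at $x'=x+y$. If $1/2\le\zeta\le2$, the density is at most $4/(nu^2\bar d'^2)$, and $y<2u^2\bar d'$. Integrate over $y$ with $x'$ fixed. We see that the probability that $1/2\le\zeta\le2$ and the window at $x'$ is not regular is at most $8\,\Pi(\text{not regular})=o(1)$.

Thus, outside a set of windows of measure $o(1)$, the following holds for all but a fraction $o(1)$ of the $y\in(0,u^2\bar d)$. The window at $x+y$ is regular and has $\bar d'=(1+o(1))\bar d$. It is therefore covered, up to a fraction $o(1)$, by gaps of length $(1+o(1))\bar d$. Averaging over $y$ and using $w=o(u^2\bar d)$ completes the proof.
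\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{theo:equality}}]
Sufficiency is Lemma~\ref{lem:suff}. For necessity, choose a window according to $\Pi$ and a uniform gap $i$ of class $k$ in it. By Lemmas~\ref{lem:regular} and~\ref{lem:cover}, with probability tending to $1$, gaps of length $(1+o(1))d_i$ cover a fraction $1-o(1)$ of $[t_i,t_i+2ld_i]$. This interval then contains more than $l$ gaps, so it contains the gaps $i+1,\ldots,i+l$. Those among them that are not of length $(1+o(1))d_i$ have total length $o(ld_i)$. Hence, for uniform $i$,
\begin{equation}\label{eq:plus}
\frac1l\sum_{j=i+1}^{i+l}\Big(\frac{d_j}{d_i}-1\Big)^+\to0\qquad\text{in probability}.
\end{equation}

Reflecting $T$ does not change $R$, so~\eqref{eq:plus} also holds for the reversed sequence of variances. Consequently, for each fixed $\eps>0$, only $o(nl)$ pairs $i<j\le i+l$ satisfy $d_i>(1+\eps)d_j$. Since $(1-d_j/d_i)^+\le1$, this implies
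$$
\frac1l\sum_{j=i+1}^{i+l}\Big(1-\frac{d_j}{d_i}\Big)^+\to0\qquad\text{in probability}.
$$
Adding~\eqref{eq:plus}, we obtain $\eta_i\to0$ in probability.
\end{proof}

\end{document}
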